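# A central limit theorem and an entropy power inequality for multivariate $q$-normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence is the coupling that maximizes the Shannon entropy, and normal distributions are the limits of independent sums. We show that $q$-normal distributions arise in the same way from the Tsallis entropy. Start from a symmetric density with finite covariance, couple two copies so as to maximize the Tsallis entropy, form the normalized sum, and repeat. For $1-2/n<q<1$, every such density with finite Tsallis entropy converges uniformly to the $n$-variate $q$-normal density with the same covariance. For $1<q<1+2/(n+2)$, every limit point is a positive multiple of a $q$-normal density. No mass is lost if the initial density is bounded and $q$ is close enough to one, and on the line the sums then converge to a Student distribution. Throughout the latter range of $q$, we also construct an explicit coupling of arbitrary densities with finite covariance under which the Rényi entropy power is superadditive. Equality holds exactly for $q$-normal distributions with proportional covariance matrices.

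## 1. Introduction

Normal distributions maximize the Shannon entropy under a covariance constraint. They are also the limits in the central limit theorem and the extremal cases of the entropy power inequality. The first property has a well-known counterpart for $q$-normal distributions and the Tsallis or Rényi entropy [7]. The other two cannot carry over to independent sums, because the $q$-normal family is not closed under convolution.

Regularized optimal transport suggests what should replace independence. Tong and Kobayashi [20] studied the problem
$$
\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|^2\pi(x,y)\,dx\,dy-\lambda S(\pi)
$$
for normal marginals with the Shannon entropy, and for $q$-normal marginals with a Tsallis entropy whose index depends on $q$ and on the dimension. When the cost is dropped, which corresponds to $\lambda=\infty$, the Shannon problem returns the independent coupling. Their Tsallis coupling becomes a dependent but uncorrelated pair whose sum is again $q$-normal. They motivate the normal case by the central limit theorem, and it is natural to ask whether the $q$-normal case has a similar justification.

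We take the maximum Tsallis entropy coupling, for arbitrary marginals, as the analogue of independence. This rule does not refer to any limit distribution. Our results are as follows.

- For $q<1$, repeated summation under this rule leads to the $q$-normal distribution from every symmetric density with finite covariance and finite entropy (Theorem 3.1). This includes quadratic regularization, for which the limit on the line is proportional to $[1-x^2/(6\sigma^2)]_+^{3/2}$.
- For $q>1$, every limit point has the $q$-normal shape (Theorem 4.1). For two classes of initial densities we prove convergence to the $q$-normal family in total variation (Theorem 4.2). For example, sums of uniform variables on $[-1,1]$ converge to a Student distribution when $q$ is close to one. We do not exclude a loss of mass in general, or a loss of variance.
- For $q>1$, a second explicit coupling satisfies the Rényi entropy power inequality with constant one, and $q$-normal distributions are its only extremal cases (Theorem 5.2).

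Section 2 constructs the coupling and the sums. Sections 3 and 4 treat $q<1$ and $q>1$, respectively, and Section 5 proves the entropy power inequality.

A central limit theorem for $q$-normal distributions has long been sought. Reference [22] stated one for a dependence defined through a nonlinear Fourier transform. Reference [10] objected that this transform is not invertible; see [21] for a reply. The limit observed numerically in [17] was shown in [11] not to be $q$-normal. References [9, 23] obtain $q$-normal limits from a common random scale whose law is chosen for that purpose. Here no such law is supplied, and the shape of the limit comes from entropy maximization.

For independent summands, Rényi entropy power inequalities require modified constants or exponents, or further assumptions [3, 4, 15, 24]. The closest result to Theorem 5.2 is that of Johnson and Vignat [12]. They defined a modified convolution that preserves the Rényi maximizers and satisfies a relative entropy form of the inequality. Theorem 5.2 concerns the ordinary sum and the Rényi entropies themselves.

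Several ingredients are borrowed. Tsallis entropy couplings appear in [18, 19], and a similar additive form was postulated in kinetic theory in [16]. Entropy growth under doubling underlies the entropic central limit theorem [1, 6], and our iteration resembles the competing symmetries of [5]. Lemma 3.3 is a truncated, approximate version of the Kac–Bernstein theorem [13]. The mixture of Gibbs densities in Section 5 is familiar from superstatistics [2].

## 2. Preliminary

Throughout, $1-\frac2n<q<1+\frac2{n+2}$ and $q\ne1$. Put
$$
\kappa:=\frac1{1-q}-\frac n2,\qquad a:=1+\frac1\kappa .
$$
If $q<1$, then $\kappa>0$ and $a>1$. If $q>1$, then $\kappa<-(n+1)$ and $\frac n{n+1}<a<1$.

We write $|A|$ for Lebesgue measure, $B_r$ for the centered ball of radius $r$, and $\Pi(f,g)$ for the set of joint densities with marginals $f$ and $g$. We also write
$$
(v\oplus v)(x,y):=v(x)+v(y),\qquad R(x,y):=\Big(\frac{x+y}{\sqrt2},\frac{x-y}{\sqrt2}\Big).
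$$
The map $R$ is an orthogonal involution. A family of functions is *tight* if its $L^1$ norms outside large balls are uniformly small.

**Definition 2.1** ($q$-normal distribution). The centered $q$-normal density on $\mathbb R^n$ with covariance $\Sigma$ is
$$
g_\Sigma(x)\propto\Big[1-\frac{x^{\mathsf T}\Sigma^{-1}x}{2\kappa+2n+2}\Big]_+^{1/(1-q)}.
$$
Its translates are also called $q$-normal. It is the marginal of the $R$-invariant density
$$
G_\Sigma(x,y)\propto\Big[1-\frac{x^{\mathsf T}\Sigma^{-1}x+y^{\mathsf T}\Sigma^{-1}y}{2\kappa+2n+2}\Big]_+^{\kappa}.
$$

For $q>1$, the $g_\Sigma$ are the Student densities with more than two degrees of freedom.

**Definition 2.2** (Tsallis independence). Two random vectors in $\mathbb R^n$ are *Tsallis-independent* if their joint density maximizes
$$
S_a(\pi):=\frac1{a-1}\Big(1-\int\pi^a\Big)
$$
among all joint densities with the same marginals.

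The index $a$ is the index $1+\tilde q$ of [20, Theorem 4.6], with the denominator of $\tilde q$ read as $2+n(q-1)$. This is the sign for which the marginals are $q$-normal. The definition is preserved by invertible linear changes of variables.

Maximizing $S_a$ amounts to minimizing $F(\pi):=\int\varphi(\pi)$, where $\varphi(r):=\operatorname{sgn}(a-1)\,r^a/a$ is strictly convex. Define
$$
\psi(t):=(-t)_+^\kappa\quad(q<1),\qquad \psi(t):=t^\kappa\quad(q>1,\ t>0),\qquad \Psi(t):=\int_t^\infty\psi .
$$
We set $\psi(\infty)=0$, and $\psi=\Psi=\infty$ on $(-\infty,0]$ when $q>1$. Minimizing over $r\ge0$ gives
$$
\varphi(r)+tr\ge-\Psi(t),\quad\text{with equality at } r=\psi(t)\text{ when this is finite}. \tag{1}
$$
For $q>1$, Hölder's inequality gives
$$
\int_E\pi^a\le\Big(\int(1+\|z\|^2)\pi\Big)^a\Big(\int_E(1+\|z\|^2)^{\kappa+1}dz\Big)^{1-a}, \tag{2}
$$
and the last integrand is integrable on $\mathbb R^{2n}$. Thus a bound on second moments makes the functions $\pi^a$ uniformly integrable and tight.

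We use Komlós' theorem [14]: a sequence bounded in $L^1$ of a probability space has a subsequence whose Cesàro means converge a.e. to an integrable function.

**Lemma 2.3.** *Let $f$ be an even density with finite second moment, and assume $f\in L^a$ if $q<1$. There is an even function $v:\mathbb R^n\to(-\infty,\infty]$ such that $\pi:=\psi(v\oplus v)$ belongs to $\Pi(f,f)$, $F(\pi)$ is finite, and*
$$
F(\rho)-F(\pi)\ge c_a\|\rho^{a/2}-\pi^{a/2}\|_2^2\qquad\text{for all }\rho\in\Pi(f,f), \tag{3}
$$
*where $c_a>0$ depends only on $a$. In particular, $\pi$ is the unique Tsallis-independent coupling of $f$ with itself.*

*Proof.* Write $V=v\oplus v$. We minimize the convex functional
$$
J(v):=2\int vf+\iint\Psi(V)
$$
over $v\in L^1(f)$, with $v=\infty$ on $\{f=0\}$. By convexity a minimizer can be taken even. We denote the marginal of $\psi(V)$ by $\tilde f$.

Let $q>1$. Then $J(1+\|x\|^2)<\infty$, and $J(v)<\infty$ forces $v>0$ a.e. A minimizing sequence is therefore bounded in $L^1(f)$. Komlós' theorem, convexity and Fatou's lemma give a minimizer $v$. For bounded $\eta$, we may differentiate $J((1+\varepsilon\eta)v)$ under the integral, since $V^{\kappa+1}$ is integrable. This gives $\int_{\{f>0\}}\eta v(f-\tilde f)=0$, so $\tilde f=f$.

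Let $q<1$. The exponents $a$ and $\kappa+1$ are conjugate, so
$$
\iint V_-\,f\otimes f\le\|V_-\|_{\kappa+1}\|f\|_a^2 .
$$
Along a minimizing sequence, $V_-$ is thus bounded in $L^{\kappa+1}$, $V$ in $L^1(f\otimes f)$, and $v$ in $L^1(f)$. By Komlós' theorem and convexity we may assume a.e. convergence. Then $V_-$ converges weakly in $L^{\kappa+1}$, and Fatou's lemma applies to $V_+$ and $\Psi(V)$. Hence the limit $v$ is a minimizer.

Testing with $-\varepsilon$ on a ball of mass greater than $1/2$ and $\varepsilon$ outside it shows that $\min J<0$. So $v_{\min}:=\operatorname{ess\,inf}v<0$. We now use three variations.

- The variation $v+\varepsilon1_E$, with $\varepsilon\downarrow0$, gives $\tilde f\le f$ by monotone convergence.
- Let $t>t'>v_{\min}$, and let $E\subset\{f>0,\ v\ge t\}$ have finite measure. Fubini's theorem gives $\int\Psi(t'+v(y))\,dy<\infty$, so $J(v-\varepsilon1_E)<\infty$ for $0<\varepsilon\le t-t'$. Differentiating gives $\tilde f\ge f$ on $\{v>v_{\min}\}$.
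- The variation $(1+\varepsilon)v$ gives $\int_{\{f>0\}} v(f-\tilde f)=0$. Since $v_{\min}\neq0$, we get $\tilde f=f$ on $\{v=v_{\min}\}$ too.

In both cases $\pi\in\Pi(f,f)$, and $F(\pi)$ is finite because $\pi^a$ is a multiple of $\Psi(V)$. The integral $\iint V\rho$ is the same for all $\rho\in\Pi(f,f)$. Integrating (1) therefore shows that $\pi$ minimizes $F$, and consequently
$$
F(\rho)-F(\pi)\ge\int\Big[\varphi(\rho)+\varphi(\pi)-2\varphi\Big(\frac{\rho+\pi}2\Big)\Big].
$$
As functions of $(\rho,\pi)\in[0,\infty)^2$, the integrand and $(\rho^{a/2}-\pi^{a/2})^2$ are continuous and homogeneous of degree $a$. Both are positive off the diagonal and vanish to exactly second order on it. This proves (3). ∎

**Definition 2.4** (Tsallis-independent sums). Let $f_0=f$ be as in Lemma 2.3, with covariance $\Sigma$. Given $f_k$, let $\pi_k=\psi(v_k\oplus v_k)$ be its Tsallis-independent self-coupling. Let $f_{k+1}$ be the density of $(X+Y)/\sqrt2$ for $(X,Y)\sim\pi_k$:
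$$
f_{k+1}(s)=2^{n/2}\int\psi\big(v_k(x)+v_k(\sqrt2s-x)\big)\,dx. \tag{4}
$$

The density $f_k$ is that of $N^{-1/2}(X_1+\dots+X_N)$, where $N=2^k$, each $X_i$ has density $f$, and the sums over the two halves of every dyadic block are Tsallis-independent. To construct such variables, draw a pair from $\pi_{k-1}$. Split each member independently, using the conditional law of $\pi_{k-2}$ given its normalized sum, and continue. With the Shannon entropy, this construction produces independent variables.

**Lemma 2.5.** *All $f_k$ are well defined and even, with covariance $\Sigma$. The sequence $S_a(\pi_k)$ is nondecreasing and bounded, and*
$$
\|(\pi_k\circ R)^{a/2}-\pi_{k+1}^{a/2}\|_2\to0. \tag{5}
$$
*If $q<1$, there is a constant $C$ such that $f_k\le C$ and $v_k\ge-C$ a.e. for all $k\ge1$.*

*Proof.* The density $\pi_k$ is even in each variable. Hence $X$ and $Y$ are uncorrelated, and $X+Y$ and $X-Y$ have the same even law. Thus $f_{k+1}$ has covariance $\Sigma$, and
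$$
\pi_k\circ R\in\Pi(f_{k+1},f_{k+1}),\qquad F(\pi_k\circ R)=F(\pi_k).
$$
Now (3) gives monotonicity. Since $F(\pi_k)$ is bounded below, by zero or by (2), it also gives (5).

For $q<1$ we must check inductively that $f_{k+1}\in L^a$. Let $A=\{v_k<0\}$. Under $\pi_k$, at least one of $X,Y$ lies in $A$, so $A$ has $f_k$-mass at least $1/2$. With $r^2=4\operatorname{tr}\Sigma$,
$$
\tfrac14\le\int_{A\times B_r}\pi_k\le\|\pi_0\|_a\,(|A||B_r|)^{1/(\kappa+1)} .
$$
Hence $|A|\ge c>0$, independently of $k$, and $f_k\ge c\,\psi(v_k)$ a.e. Using $\psi(t+t')\le\psi(2t)+\psi(2t')$ in (4), we get $f_{k+1}\le2^{n/2+\kappa+1}/c$. This completes the induction. The inequality $f_k\ge c\,\psi(v_k)$ then bounds $v_k$ below. ∎

## 3. Central Limit Theorem for Tsallis-Independent Sums

**Theorem 3.1.** *Let $1-\frac2n<q<1$, and let $f\in L^a(\mathbb R^n)$ be an even density with finite covariance $\Sigma$. Then $f_k\to g_\Sigma$ in $L^1$, in $L^\infty$, and in the 2-Wasserstein distance. Moreover, $S_a(\pi_k)$ increases to $S_a(G_\Sigma)$.*

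By (5), the potentials nearly satisfy a parallelogram law on the set where $\pi_k$ is not small. We have no a priori control of their oscillation or of the shape of this set. The next three lemmas overcome this, and they apply to $q>1$ as well. We then show that no variance escapes to infinity.

**Lemma 3.2.** *There are $c,K>0$, depending only on $n$, with the following property. Let $b\ge1$, and let $h$ be an even density with $h\le b$ and $\int\|x\|^2h\le b$. For every even $N\ge(2b)^K$, the sum of $N$ independent vectors with density $h$, divided by $\sqrt N$, has density at least $cb^{-n/2}$ on $B_{1/\sqrt N}$.*

*Proof.* All constants below depend only on $n$. The characteristic function $\hat h$ is real, and $\hat h(\xi)\ge1-b\|\xi\|^2/2$. Hence $\hat h^N\ge1/2$ for $\|\xi\|\le(bN)^{-1/2}$.

Let $\|\xi\|\ge1$. The ball $B_{2\sqrt b}$ has probability at least $3/4$. Its subset where $|\cos(\xi\cdot x)|>1-\gamma$ is covered by slabs of total volume at most $Cb^{n/2}\sqrt\gamma$. This subset has probability at most $1/4$ if $\gamma$ is a small multiple of $b^{-n-2}$. Therefore $|\hat h(\xi)|\le1-c'b^{-n-2}$.

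We also have $\int\hat h^2\le(2\pi)^nb$. For $\|x\|\le1$, Fourier inversion and $\cos1>1/2$ give
$$
h^{*N}(x)\ge c''(bN)^{-n/2}-b\exp\big(-c'b^{-n-2}(N-2)\big).
$$
If $K$ is large, then $b^{n+2}\le\sqrt N$ and $N\ge2^K$, so the second term is at most half the first. Rescaling proves the claim. ∎

**Lemma 3.3.** *Let $w_k,w_k':\mathbb R^n\to[0,1]$ be even measurable functions. Put $W_k=\min(w_k\oplus w_k,1)$ and $W'_k=\min(w'_k\oplus w'_k,1)$. Assume that*

1. *$W_k-W'_k\circ R\to0$ locally in measure;*
2. *the integrals of $1+\|x\|^2$ over $\{w_k<1/4\}$ and $\{w'_k<1/4\}$ are bounded by a constant $C\ge1$;*
3. *$\liminf_k|\{w_k<\gamma\}|>0$ for every $\gamma>0$.*

*Then a subsequence of $w_k$ converges a.e. to $\min(Q,1)$, where $Q$ is a positive definite quadratic form.*

*Proof.* **Step 1: control near the origin.** We show that for every $\delta\in(0,1)$ there is $r\in(0,\delta]$ such that, for large $k$,
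$$
\frac1{|B_r|}\int_{B_r}w_k\le2\delta,\qquad\frac1{|B_r|}\int_{B_r}w'_k\le2\delta. \tag{6}
$$

Let $t$ be a large parameter. Put $H_k=e^{-tw_k}1_{\{w_k<1/4\}}$, define $H'_k$ likewise, and let $\chi(\tau)=(e^{-t\tau}-e^{-t/4})_+$. The functions $H_k\otimes H_k$ and $\chi(W_k)$ differ by at most $e^{-t/4}$, and both vanish outside $\{w_k<1/4\}^2$. The same holds with primes. By assumptions 1 and 2, $\chi(W_k)-\chi(W'_k)\circ R\to0$ in $L^1$. Hence, for large $k$,
$$
\|H_k\otimes H_k-(H'_k\otimes H'_k)\circ R\|_1\le3C^2e^{-t/4}.
$$

For every $\gamma<1/4$ we have $\int H_k\ge e^{-t\gamma}|\{w_k<\gamma\}|$. By assumption 3, there is $b=b(t)\ge1$, with $\log b=o(t)$ as $t\to\infty$, such that $\int H_k\ge C/b$ for large $k$. For large $t$, the preceding estimate then gives $\int H'_k\ge\frac12\int H_k$.

Let $h,h'$ be the probability densities proportional to $H_k,H'_k$. Then $h$ satisfies the assumptions of Lemma 3.2, and
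$$
\|h\otimes h-(h'\otimes h')\circ R\|_1\le\varepsilon:=6b^2e^{-t/4},\qquad
\max\Big(\int_{\{w_k\ge\delta\}}h,\ \int_{\{w'_k\ge\delta\}}h'\Big)\le2be^{-t\delta}.
$$

Let $\mathcal Ch$ be the density of $(X+Y)/\sqrt2$ for independent $X,Y\sim h$. Taking marginals gives $\|\mathcal Ch-h'\|_1\le\varepsilon$ and $\|\mathcal Ch'-h\|_1\le\varepsilon$. The map $\mathcal C$ is 2-Lipschitz on densities. So $\mathcal C^jh$ is within $2^j\varepsilon$ of $h$ for even $j$, and of $h'$ for odd $j$.

Take the least $j\ge1$ with $2^j\ge\max((2b)^K,\delta^{-2})$, and put $r=2^{-(j+1)/2}$. By Lemma 3.2, both $\mathcal C^jh$ and $\mathcal C^{j+1}h$ are at least $cb^{-n/2}$ on $B_r$. Therefore $B_r\cap\{w_k\ge\delta\}$ and $B_r\cap\{w'_k\ge\delta\}$ have measure at most
$$
c^{-1}b^{n/2}\big(2^{j+1}\varepsilon+2be^{-t\delta}\big).
$$
This is exponentially small in $t$, whereas $|B_r|=e^{-o(t)}$. Fixing $t$ large enough proves (6).

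**Step 2: compactness.** Let $\langle\cdot\rangle$ denote the average over $y\in B_r$. Put
$$
Y(x,y)=(w'_k\oplus w'_k)(R(x,y)),\qquad
\omega_k(x)=\min(\langle Y\rangle,1),\qquad
e_k(x)=\langle|W_k-W'_k\circ R|\rangle .
$$
Since $\langle Y\rangle=2\langle w'_k((x+y)/\sqrt2)\rangle$, the functions $\omega_k$ are Lipschitz with a constant depending only on $r$ and $n$. Also $e_k\to0$ in $L^1_{\rm loc}$. By (6),
$$
\langle|\min(Y,1)-w_k(x)|\rangle\le\eta:=e_k(x)+2\delta .
$$

This gives $\omega_k(x)\ge w_k(x)-\eta$. If $w_k(x)\ge1-\sqrt\eta$, then $\omega_k(x)\le w_k(x)+\sqrt\eta$. Otherwise $Y>1$ on at most a fraction $\sqrt\eta$ of $B_r$, and $Y\le2$ gives $\langle Y\rangle\le w_k(x)+\eta+\sqrt\eta$. In all cases,
$$
|\omega_k(x)-w_k(x)|\le\eta+\sqrt\eta .
$$

Use the Arzelà–Ascoli theorem and a diagonal argument over $\delta=1/2,1/3,\dots$. Along a subsequence, for each such $\delta$, the $\omega_k$ converge to a continuous function $\omega^\delta$ and $e_k\to0$ a.e. Then $\limsup_k|w_k-\omega^\delta|\le2\delta+\sqrt{2\delta}$ a.e. It follows that $\omega^\delta$ converges uniformly, as $\delta\to0$, to a continuous function $w$, and that $w_k\to w$ a.e.

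Since $R$ is an involution, the same argument gives $w'_k\to w'$ a.e., with $w'$ continuous. By (6), $w(0)=w'(0)=0$.

**Step 3: identification.** By continuity, $\min(w\oplus w,1)=\min(w'\oplus w',1)\circ R$ everywhere. Setting $y=0$, and then $x=y$, gives
$$
w(x)=\min(2w'(x/\sqrt2),1),\qquad w'(x)=\min(2w(x/\sqrt2),1).
$$
Hence $w(x)=\min(4w(x/2),1)$. Near the origin the truncations are inactive, and
$$
w(x)+w(y)=2w\Big(\frac{x+y}2\Big)+2w\Big(\frac{x-y}2\Big).
$$
The sequence $4^jw(2^{-j}x)$ is eventually constant, locally uniformly in $x$. Its limit $Q$ is continuous and satisfies the parallelogram law on $\mathbb R^n$, so it is a quadratic form. Moreover $w=\min(Q,1)$. By assumption 2 and Fatou's lemma, $\{Q<1/4\}$ has finite measure, so $Q$ is positive definite. ∎

**Lemma 3.4.** *In either range of $q$, every subsequence of indices has a further subsequence for which there are a number $m$ and a positive definite quadratic form $Q$ such that*
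$$
\pi_k\to\psi(2m+Q\oplus Q)=c\,G_{\Sigma'}\quad\text{a.e.},\qquad 0<c\le1,\quad c\Sigma'\preceq\Sigma .
$$
*For every $t>m$, the measures of $\{v_k<t\}$ and $\{v_{k+1}<t\}$ have positive lower limits. If $q>1$, then $m>0$ and $v_k\to m+Q$ a.e. If $q<1$, then $m<0$ and $\min(v_k,-m)\to\min(m+Q,-m)$ a.e.*

*Proof.* Pass to a subsequence along which $|\{v_k<t\}|$ and $|\{v_{k+1}<t\}|$ converge in $[0,\infty]$ for every rational $t$. Let $m$ and $m'$ be the infima of those $t$ for which the respective limits are positive. If $0<\psi(2t)<\infty$, then
$$
\{v_k<t\}^2\subset\{\pi_k>\psi(2t)\}\subset\{(x,y):\min(v_k(x),v_k(y))<t\}.
$$
By Chebyshev's inequality, the middle set has uniformly small measure outside large balls. Thus
$$
|\{v_k<t\}|\to0\iff|\{\pi_k>\psi(2t)\}|\to0, \tag{7}
$$
and likewise with $k+1$.

No subsequence of $\pi_k$ tends to zero in measure. For $q<1$, this is because the $\pi_k$ are tight and bounded in $L^a$. For $q>1$, it follows from (2) and $\int\pi_k^a\ge\int\pi_0^a$. Together with Lemma 2.5, this shows that $m,m'\in(-\infty,0)$ if $q<1$, and $m,m'\in[0,\infty)$ if $q>1$.

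If $m<m'$, take rational numbers $m<t<t'<m'$. Then $|\{\pi_k>\psi(2t)\}|$ stays away from zero, while $|\{\pi_{k+1}>\psi(2t')\}|\to0$ by (7). This contradicts (5). The case $m'<m$ is the same, so $m=m'$. In particular, $(v_k-m)_-$ and $(v_{k+1}-m)_-$ tend to zero in measure.

Take $\ell=-2m$ if $q<1$, and any $\ell>0$ if $q>1$. We apply Lemma 3.3 to
$$
w_k=\min\big((v_k-m)_+/\ell,1\big),\qquad w'_k=\min\big((v_{k+1}-m)_+/\ell,1\big).
$$
Assumption 3 holds by the definition of $m$.

For assumption 2, put $A=\{w_k<1/4\}$. On $A\times A$ we have $\pi_k\ge\psi(2m+\ell/2)>0$, so
$$
\psi(2m+\ell/2)\,|A|\int_A(1+\|x\|^2)\,dx\le1+\operatorname{tr}\Sigma .
$$
Here $|A|$ is bounded below for large $k$. The same argument applies to $w'_k$.

For assumption 1, note that $W_k$ differs from $\min((v_k\oplus v_k-2m)_+/\ell,1)$ by a term tending to zero locally in measure. The latter expression is a fixed uniformly continuous function of $\pi_k^{a/2}$. The same is true with $k+1$, so (5) applies.

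We obtain $\min(v_k,m+\ell)\to m+\min(Q,\ell)$ a.e. along a subsequence, for a positive definite form $Q$. If $q>1$, diagonalize over $\ell=1,2,\dots$. The resulting forms agree near the origin and hence coincide.

In both ranges, $\pi_k\to\psi(2m+Q\oplus Q)$ a.e. By Fatou's lemma the limit is integrable. For $q>1$ this forces $m>0$, since $\kappa<-n$. The limit is therefore a positive multiple $cG_{\Sigma'}$, and Fatou's lemma gives $c\le1$ and $c\Sigma'\preceq\Sigma$. ∎

*Proof of Theorem 3.1.* Consider a subsequence as in Lemma 3.4. The $\pi_k$, $k\ge1$, are uniformly bounded and tight. Hence $c=1$, $\pi_k\to G_{\Sigma'}$ in $L^1$, and $\Sigma'\preceq\Sigma$. The support of $g_{\Sigma'}$ lies in the closed ball $B_L$, where
$$
L^2=(2\kappa+2n+2)\operatorname{tr}\Sigma
$$
does not depend on the subsequence.

We first prove uniform convergence. Put $v_*=\min(m+Q,-m)$. Then $G_{\Sigma'}=\psi(v_*\oplus v_*)$, and $v_*=-m$ outside $B_L$. For $0<\delta<|m|$, let
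$$
D_k=\{|\min(v_k,-m)-v_*|>\delta\}.
$$
By Lemma 3.4, $|D_k\cap B_L|\to0$. On $D_k\setminus B_L$ we have $v_k<-m-\delta$, so
$$
f_k\ge(\delta/2)^\kappa\,|\{v_k<m+\delta/2\}|\quad\text{a.e. there}.
$$
The right side stays away from zero, while the mass of $f_k$ outside $B_L$ tends to zero. Thus $|D_k|\to0$.

If $x,y\notin D_k$, then $(-v_k(x)-v_k(y))_+$ and $(-v_*(x)-v_*(y))_+$ differ by at most $2\delta$. Both vanish if, in addition, $x,y\notin B_L$. We insert this in (4), and use the uniform bound on $\pi_k$ and the $R$-invariance of $G_{\Sigma'}$. This gives
$$
\|f_{k+1}-g_{\Sigma'}\|_\infty\le C\big(|D_k|+\delta^{\min(\kappa,1)}\big).
$$
So $f_{k+1}\to g_{\Sigma'}$ uniformly along the subsequence.

It remains to prove $\Sigma'=\Sigma$. At a.e. point where $v_{k+1}<0$,
$$
f_{k+1}\ge(|m|/2)^\kappa\,|\{v_{k+1}<m/2\}|,
$$
and the right side stays away from zero. Since $f_{k+1}\to0$ uniformly outside $B_L$, we get $v_{k+1}\ge0$ a.e. outside $B_L$ for large $k$ in the subsequence. Every subsequence has a further subsequence with this property, so it holds for all large $k$.

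Consequently, for $k\ge k_0$ and $(X,Y)\sim\pi_k$, we have $\min(\|X\|,\|Y\|)\le L$ almost surely. Let $M=\max(\|X\|,\|Y\|)$ and $r\ge3L$. Since $\sqrt2r-L\ge r$,
$$
E\Big(\frac{\|X+Y\|}{\sqrt2}-r\Big)_+^2\le\frac12E(M+L-\sqrt2r)_+^2\le\frac12E(M-r)_+^2\le E(\|X\|-r)_+^2 .
$$
Thus $\int(\|x\|-r)_+^2f_k$ is nonincreasing for $k\ge k_0$. The second moments are therefore uniformly integrable, and $\Sigma'=\Sigma$.

All subsequential limits coincide, which proves convergence in $L^1$ and $L^\infty$. Wasserstein convergence follows because the second moments agree. The entropies converge because the $\pi_k$ are uniformly bounded and converge in $L^1$. ∎

## 4. Extension to Heavy-Tailed $q$-Normal Distributions

In this section $1<q<1+\frac2{n+2}$, and $f$ is an even density with finite covariance $\Sigma$. Put
$$
\beta=\frac1{q-1},\qquad p=-\kappa=\beta+\frac n2,
$$
so that $a=1-1/p$ and $\pi_k=(v_k\oplus v_k)^{-p}$.

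**Theorem 4.1.** *Every subsequence of $f_k$ has a further subsequence converging in measure to $c\,g_{\Sigma'}$, where $0<c\le1$ and $c\Sigma'\preceq\Sigma$. The number $c^a(\det\Sigma')^{1-a}$ is the same for all these limits.*

*If $\sup_k\|f_k\|_\infty<\infty$, there are matrices $\Sigma_k\preceq\Sigma$ with a common positive determinant such that $\|f_k-g_{\Sigma_k}\|_1\to0$. For $n=1$, the whole sequence then converges in $L^1$ to one $q$-normal density.*

*Proof.* Take a subsequence as in Lemma 3.4. For a.e. $x$, the value $v_k(x)$ has a positive limit, and $\pi_k(x,\cdot)\le v_k(x)^{-p}$. By dominated convergence,
$$
\int_{B_r}\pi_k(x,y)\,dy\to c\int_{B_r}G_{\Sigma'}(x,y)\,dy .
$$
Tightness of the $\pi_k$ now gives $f_k\to cg_{\Sigma'}$ in measure. By (2),
$$
\lim_k\int\pi_k^a=c^a(\det\Sigma')^{1-a}\int G_I^a .
$$
The left side does not depend on the subsequence, by Lemma 2.5.

If the $f_k$ are uniformly bounded, then convergence in measure and tightness imply convergence in $L^1$. Hence $c=1$, and $\det\Sigma'$ has a fixed value $d>0$. Choose $\Sigma_k$ to minimize $\|f_k-g_{\Sigma'}\|_1$ over the compact set $\{0\preceq\Sigma'\preceq\Sigma:\det\Sigma'=d\}$. ∎

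The next theorem verifies the uniform bound from conditions on the initial density. By linear invariance we may assume $\Sigma=I$.

**Theorem 4.2.** *Let $\Sigma=I$. Then $\sup_k\|f_k\|_\infty<\infty$ in each of the following cases.*

1. *$f\le b$ and $q<q_0$, where $q_0>1$ depends only on $n$ and $b$.*
2. *$q$ is arbitrary, $f\le2g_I(0)$, and $S_a(\pi_0)\ge S_a(G_I)-\eta$, where $\eta>0$ depends only on $n$ and $q$.*

*Proof.* By (4) and the convexity of $t^{-p}$,
$$
\|f_{k+1}\|_\infty\le2^{n/2}\int(2v_k)^{-p}. \tag{8}
$$

**Case 1.** Assume $b\ge1$ and $p\ge n+2$. The constants $c_i,C_i$ below are positive and depend only on $n$ and $b$.

We first show that small sets have small mass. Let $0<L\le p$ and $|A|\le e^{-L}$, and put
$$
H(x,y)=1+\frac1p\Big(\|x\|^2+\|y\|^2-\frac L2 1_A(x)\Big).
$$
For $x\in A$ we have $H\ge(1-L/(2p))(1+\|y\|^2/p)$, and $(1-L/(2p))^{1-p}\le e^L$. It follows that $\iint H^{1-p}\le C_0$. The weighted arithmetic–geometric mean inequality gives $\pi_k^a\le\pi_kH+H^{1-p}/p$. Also $\int\pi_k^a\ge\int(f\otimes f)^a\ge b^{-2/p}$. Hence
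$$
1-\frac{2\log b}p\le1+\frac1p\Big(2n-\frac L2\int_Af_k+C_0\Big),
$$
that is,
$$
\int_Af_k\le C_1/L\qquad\text{whenever } |A|\le e^{-L},\ 0<L\le p. \tag{9}
$$

Choose $t>0$ such that $\{v_k\le t\}$ has $f_k$-mass at least $1/4$ and $\{v_k\ge t\}$ has mass at least $3/4$. If $p\ge5C_1$, then (9) gives $|\{v_k\le t\}|\ge c_1$. Therefore
$$
f_k\ge c_1(v_k+t)^{-p}\quad\text{a.e.} \tag{10}
$$
With $\pi_k$-probability at least $1/4$, we have $v_k(X)\ge t$, $v_k(Y)\ge t$ and $\|X\|^2+\|Y\|^2\le8n$. On this event $\pi_k\le(2t)^{-p}$, so $(2t)^{-p}\ge c_2$.

Suppose that $f_k\le M$, where $M>1$. Where $v_k\ge t$, inequality (10) gives $(2v_k)^{-p}\le f_k/c_1$. Where $v_k<t$, write $v_k=t(1-2\theta)$ with $0<\theta<1/2$. Then (10) gives $M\ge c_1c_2e^{p\theta}$. If $p$ is large in terms of $M$, $n$ and $b$, it follows that
$$
\frac{(1-\theta)^{2p}}{(1-2\theta)^p}=\Big(1+\frac{\theta^2}{1-2\theta}\Big)^p\le2,
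$$
and hence
$$
(2v_k)^{-p}\le2(2t)^p(v_k+t)^{-2p}\le\frac{2f_k^2}{c_1^2c_2}.
$$
Insert both bounds in (8), and apply (9) to $A=\{f_k>\sqrt M\}$ with $L=\frac12\log M$. We obtain
$$
\|f_{k+1}\|_\infty\le C_2\Big(1+\int f_k^2\Big)\le C_2\Big(1+\sqrt M+\frac{2C_1M}{\log M}\Big).
$$
Fix $M>b$ so large that the right side is at most $M$. For all sufficiently large $p$, induction gives $f_k\le M$ for every $k$.

**Case 2.** Write $G_I=(v_*\oplus v_*)^{-p}$ with $v_*=m+\gamma\|x\|^2$ and $m,\gamma>0$. Scaling shows that
$$
\int v_*^{-p}=2^\beta g_I(0)>2g_I(0),\qquad 2^{n/2}\int(2v_*)^{-p}=g_I(0).
$$
Since the entropy is nondecreasing, it suffices to show that for small $\eta$ the bound $2g_I(0)$ survives one step.

Suppose it does not. By (8), there are even densities $h_j\le2g_I(0)$ with covariance $I$ whose Tsallis-independent self-couplings $\rho_j=(u_j\oplus u_j)^{-p}$ satisfy
$$
S_a(\rho_j)\ge S_a(G_I)-1/j,\qquad 2^{n/2}\int(2u_j)^{-p}>2g_I(0).
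$$
By (1), $G_I$ minimizes $F$ among all densities with second moment $2n$. The midpoint argument proving (3) shows that $\rho_j\to G_I$ a.e. along a subsequence. Combining the values of $u_j\oplus u_j$ at $(x,y)$, $(x,y')$ and $(y,y')$ gives $u_j\to v_*$ a.e.

Now $\|h_j\|_\infty=\int(\operatorname{ess\,inf}u_j+u_j(y))^{-p}dy$. If $\operatorname{ess\,inf}u_j\to0$ along a subsequence, Fatou's lemma contradicts $h_j\le2g_I(0)$. So $u_j\ge c>0$ for large $j$. Since
$$
h_j\ge|\{u_j\le m+1\}|\,(u_j+m+1)^{-p},
$$
we get $(2u_j)^{-p}\le Ch_j$. The functions $(2u_j)^{-p}$ are thus uniformly bounded and tight. Hence $2^{n/2}\int(2u_j)^{-p}\to g_I(0)$, a contradiction. ∎

**Corollary 4.3.** *In either range of $q$, let $f$ be as in Lemma 2.3, and let $X,Y\sim f$ be Tsallis-independent. Then $(X+Y)/\sqrt2$ has density $f$ if and only if $f$ is $q$-normal.*

*Proof.* By (1), $G_\Sigma$ is the Tsallis-independent self-coupling of $g_\Sigma$, and it is $R$-invariant. Conversely, if $f_1=f$, the sequence $f_k$ is constant, and Theorem 3.1 or 4.1 applies. ∎

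## 5. Rényi Entropy Power Inequality

We keep $1<q<1+\frac2{n+2}$ and $\beta=1/(q-1)$, and put $\alpha=2-q=1-1/\beta$. Thus $\alpha$ ranges over $(\frac n{n+2},1)$. The Rényi entropy power of $X\sim f$ is
$$
N_\alpha(X):=\Big(\int f^\alpha\Big)^{\frac2{n(1-\alpha)}}.
$$
It is homogeneous of degree two in $X$. As in (2), it is finite when $X$ has a finite second moment. Symmetry is not assumed in this section.

**Definition 5.1** (Temperature coupling). For a density $f$, put $V=f^{-1/\beta}$ and $Z(\tau)=\int e^{-V/\tau}dx$ for $\tau>0$. This integral is finite because $e^{-V/\tau}\le C_\tau f$. The identity
$$
f=\frac1{\Gamma(\beta)}\int_0^\infty e^{-V/\tau}\tau^{-\beta-1}d\tau
$$
shows that $Z(\tau)\tau^{-\beta-1}/\Gamma(\beta)$ is a smooth positive probability density on $(0,\infty)$. Let $T:(0,1)\to(0,\infty)$ be its quantile function, and put
$$
f^{[r]}:=\frac{e^{-V/T(r)}}{Z(T(r))},\qquad\text{so that}\qquad f=\int_0^1f^{[r]}dr .
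$$
The *temperature coupling* of densities $f_1,\dots,f_m$ is $\int_0^1f_1^{[r]}\otimes\dots\otimes f_m^{[r]}\,dr$.

The construction commutes with invertible affine maps of each variable. For $f=g_\Sigma$, the density $f^{[r]}$ is normal with covariance $\tau(r)\Sigma$, where the function $\tau$ depends only on $n$ and $q$. The temperature coupling of $g_\Sigma$ with itself is $G_\Sigma$, although in general this coupling differs from that of Definition 2.2. For even marginals, the coupled variables are uncorrelated.

**Theorem 5.2.** *Let $X_1,\dots,X_m$, $m\ge2$, have densities with finite second moments, and let them be joined by the temperature coupling. Then*
$$
N_\alpha(X_1+\dots+X_m)\ge N_\alpha(X_1)+\dots+N_\alpha(X_m).
$$
*Equality holds if and only if the $X_i$ are $q$-normal with proportional covariance matrices.*

Let $\mathrm{Ent}$ be the Shannon entropy and $N_1=e^{2\,\mathrm{Ent}/n}$. We use the Shannon–Stam inequality (see [6, 8]): for independent vectors with bounded densities and finite second moments, $N_1$ is superadditive, with equality exactly for normal vectors with proportional covariance matrices.

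The link between $N_\alpha$ and $N_1$ is the following function on $(0,\infty)^3$:
$$
\Phi(t,s,u):=\frac n2\,t\log\frac ut+t\log\frac st-\Big(\beta-\frac n2\Big)t\log t+\big(1-\log\Gamma(\beta)\big)t .
$$
Its first two terms are perspectives of the logarithm, and $\beta>n/2$. Hence $\Phi$ is jointly concave. It is also strictly increasing in $u$.

**Lemma 5.3.** *Let $g=\int_0^1g_r\,dr$ be a mixture of densities with finite Shannon entropy, and assume $\int g^\alpha<\infty$. For every increasing diffeomorphism $T:(0,1)\to(0,\infty)$,*
$$
\int_0^1\Phi\big(T(r),T'(r),N_1(g_r)\big)\,dr\le\frac\beta{\beta-1}\int g^\alpha .
$$
*For the decomposition and the function $T$ of Definition 5.1, the integrand is integrable and equality holds.*

*Proof.* Define $V$ and $Z$ from $g$, and put $\omega=T'T^{-\beta-1}/\Gamma(\beta)$. The integrand equals $T(\mathrm{Ent}(g_r)+1+\log\omega)$. Nonnegativity of relative entropy gives
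$$
T\,\mathrm{Ent}(g_r)\le\int Vg_r+T\log Z(T).
$$
Together with $1+\log(\omega Z(T))\le\omega Z(T)$, this yields
$$
\Phi(T,T',N_1(g_r))\le\int Vg_r+T\omega Z(T).
$$
The first term on the right integrates over $r$ to $\int g^\alpha$. The second integrates to
$$
\frac1{\Gamma(\beta)}\int_0^\infty Z(\tau)\tau^{-\beta}d\tau=\frac1{\beta-1}\int g^\alpha .
$$
In Definition 5.1, $g_r=e^{-V/T}/Z(T)$ and $\omega Z(T)=1$, so both inequalities are equalities. ∎

*Proof of Theorem 5.2.* Put $\lambda_i=N_\alpha(X_i)/\sum_jN_\alpha(X_j)$, and let $f_i$ be the density of $X_i/\sqrt{\lambda_i}$. These rescaled vectors are also joined by the temperature coupling. Each has entropy power $\sum_jN_\alpha(X_j)$, so $K:=\int f_i^\alpha$ does not depend on $i$. Let $T_i$ be the quantile function associated with $f_i$, and put $T=\sum_i\lambda_iT_i$.

Let $g$ be the density of $\sum_iX_i$, and $g_r$ its conditional density given $r$. Each $f_i^{[r]}$ is bounded and is dominated by a multiple of $f_i$. The Shannon–Stam inequality therefore gives
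$$
N_1(g_r)\ge\sum_i\lambda_iN_1(f_i^{[r]}). \tag{11}
$$
By Lemma 5.3, (11), and the monotonicity and concavity of $\Phi$,
$$
\frac\beta{\beta-1}\int g^\alpha\ge\int_0^1\Phi(T,T',N_1(g_r))\,dr
\ge\sum_i\lambda_i\int_0^1\Phi\big(T_i,T_i',N_1(f_i^{[r]})\big)\,dr=\frac\beta{\beta-1}K .
$$
This is the required inequality.

If equality holds, then (11) is an equality for a.e. $r$. For such an $r$, the $f_i^{[r]}$ are normal with proportional covariance matrices. Hence each $f_i^{-1/\beta}$ is a quadratic polynomial, and the quadratic parts are positive definite and proportional. Their minima are positive because the $f_i$ are integrable. So the $X_i$ are $q$-normal with proportional covariance matrices.

Conversely, let the $X_i$ be $q$-normal with covariances $\Sigma_i$. Given $r$, their sum is normal with a fixed mean and covariance $\tau(r)\sum_i\Sigma_i$. The sum is therefore $q$-normal with covariance $\sum_i\Sigma_i$. On the $q$-normal family, $N_\alpha$ is a constant multiple of $(\det\Sigma)^{1/n}$, which is additive on proportional matrices. ∎

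## 6. Conclusions and Future Work

We have shown that the Tsallis entropy determines a form of dependence under which $q$-normal distributions arise as limits of sums.

- For $q<1$, the central limit theorem holds for every symmetric density with finite covariance and entropy, with uniform convergence and the exact covariance. The proof uses symmetry and dyadic summation. Rates of convergence and non-identical summands remain open.
- For $q>1$, the shape of all limit points is identified. Conservation of mass is proved only in the cases of Theorem 4.2, and we have not proved that the limiting covariance equals $\Sigma$.
- The Rényi entropy power inequality holds for every order in $(\frac n{n+2},1)$ under the temperature coupling. We do not know whether it also holds for Tsallis-independent summands.
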